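\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\EMA}{\mathrm{EMA}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
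\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\title{Second-Order Convergence Rate Analysis of SOAP with Exact Eigenvectors:\\ Matching Logarithmic Bounds under the First-Order Tuning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li and Lin proved that SOAP drives the gradient to zero at the rate $K^{-1/4}$, even with arbitrary orthogonal projection matrices. This note determines how far their guarantee extends to second-order stationarity. Under their step size and momentum, for problems of fixed dimension with Lipschitz Hessian and bounded, nondegenerate stochastic gradients, the average negative curvature is $\bO(1/\log K)$ for every choice of projections. This rate cannot be improved. It is attained on $2\times2$ problems with additive, symmetric, full-rank noise by SOAP itself, run with exact eigenvectors and comparable memory lengths for its two moments. On the underlying quadratic example, SOAP with fixed momentum stays near a strict saddle for a time exponential in the inverse step size, whereas Adam with equal memory lengths leaves in nearly linear time.
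\end{abstract}

\section{Introduction}

The cost of training large neural networks has renewed interest in alternatives to Adam \citep{adam}. Several of the most successful ones, including Shampoo \citep{shampoo}, Muon \citep{muon}, and SOAP \citep{soap}, act on each weight matrix as a whole. SOAP stays closest to Adam: it performs the same coordinate-wise update, but in a basis that it recomputes from past gradients. It is therefore natural to ask which guarantees survive this change of basis.

First-order guarantees survive. \citet{li-lin} bounded the average nuclear norm of the gradient by $\bO(\sqrt{mn}\,K^{-1/4})$ for any orthogonal projections chosen before the current gradient is seen. \citet{sun} reduced the dimension factor to $\sqrt{m+n}$ and allowed the projections to depend on the current gradient. Neither result distinguishes a minimizer from a saddle point. For other methods, noise is known to make this distinction in polynomial time \citep{ge,daneshmand}. Perturbed SGD finds points with negative curvature $\widetilde\bO(K^{-1/8})$ \citep{jin}. The work closest to ours is that of \citet{staib}, who obtain $\widetilde\bO(K^{-1/10})$ for variants of RMSProp and of preconditioned SGD, provided the preconditioner stays close to a Lipschitz function of the iterate. \citet{barakat} prove asymptotic saddle avoidance for adaptive momentum methods, and \citet{long} study saddle escape for Muon. Well-known negative examples use a long chain of saddles and no noise \citep{du}, noise that vanishes at the critical point \citep{ziyin}, or strongly skewed noise \citep{reddi}. We know of no second-order bound for SOAP in either direction.

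In this note, we keep the step size and momentum of \citet{li-lin} and prove that
\begin{equation}\label{rate}
\sup\ \frac1K\sum_{k=1}^K\E\left[\lambda_-(\X_k)\right]=\Theta\left(\frac1{\log K}\right),\qquad \lambda_-(\X):=\max\left\{0,-\lambda_{\min}\left(\nabla^2f(\X)\right)\right\}.
\end{equation}
The supremum is over the projection rule, the second-moment parameter $\beta$, and all $2\times2$ problems that satisfy the assumptions of Section \ref{sec:assumption} with suitable fixed constants. The upper bound holds in every fixed dimension for the generalized method in Algorithm \ref{gsoap}. The lower bound needs no adversarial projections. It holds for SOAP with its own exact eigenvectors (Algorithm \ref{soap}) when $1-\beta$ is comparable to $1-\theta$ and the refresh period is $\bO(1/(1-\theta))$. Thus SOAP with this tuning can need $\exp(\Omega(1/\gamma))$ iterations to reach negative curvature below $\gamma$, where perturbed SGD needs polynomially many.

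The cause is a correlation between the eigenbasis and the momentum. Conditional independence separates the basis from the current noise, but the momentum carries the same past noise from which the basis was built. When two eigenvalues of the preconditioner are close, this correlation can reverse the sign of the expected update. In our example the reversal occurs at gradients of size $\sqrt{1-\theta}\asymp K^{-1/4}$, which is the size that the first-order theory tolerates.

\noindent\begin{minipage}[t]{0.49\textwidth}
\begin{algorithm}[H]
\caption{SOAP}\label{soap}
\begin{algorithmic}
\STATE Input: $\eta,\theta,\beta,\varepsilon,T,\X_1$, orthogonal $\bP_0,\bQ_0$
\STATE $\M_0=\V_0=\0$, $\bL_0=\0$, $\bR_0=\0$
\FOR{$k=1,2,\dots$}
\STATE Draw $\G_k$ and perform (\ref{step})
\STATE $\bL_k=\beta\bL_{k-1}+(1-\beta)\G_k\G_k^\top$
\STATE $\bR_k=\beta\bR_{k-1}+(1-\beta)\G_k^\top\G_k$
\STATE If $T$ divides $k$, let $\bP_k,\bQ_k$ be the sorted eigenbases of $\bL_k,\bR_k$; otherwise keep the previous ones
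\ENDFOR
\end{algorithmic}
\end{algorithm}
\end{minipage}\hfill
\begin{minipage}[t]{0.49\textwidth}
\begin{algorithm}[H]
\caption{Generalized SOAP}\label{gsoap}
\begin{algorithmic}
\STATE Input: $\eta,\theta,\beta,\varepsilon,\X_1$, orthogonal $\bP_0,\bQ_0$
\STATE $\M_0=\V_0=\0$
\FOR{$k=1,2,\dots$}
\STATE Draw $\G_k$ and perform (\ref{step})
\STATE Choose any orthogonal $\bP_k,\bQ_k$ from the information available so far
\ENDFOR
\end{algorithmic}
\end{algorithm}
\end{minipage}

\subsection{Problem Setting, Notation, and Assumptions}\label{sec:assumption}

We minimize a function $f:\mathbb R^{m\times n}\to\mathbb R$ using stochastic gradients $\G_k$. Both algorithms take the step
\begin{equation}\label{step}
\begin{aligned}
\M_k&=\theta\M_{k-1}+(1-\theta)\G_k, &\qquad \V_k&=\beta\V_{k-1}+(1-\beta)\left(\bP_{k-1}^\top\G_k\bQ_{k-1}\right)^2,\\
\U_k&=\bP_{k-1}\frac{\bP_{k-1}^\top\M_k\bQ_{k-1}}{\sqrt{\V_k+\varepsilon}}\bQ_{k-1}^\top, & \X_{k+1}&=\X_k-\eta\U_k.
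\end{aligned}
\end{equation}
Squares, roots and quotients of matrices are entrywise, and $\circ$ is the entrywise product. By Adam we mean (\ref{step}) with $\bP_k=\I$ and $\bQ_k=\I$. In Algorithm \ref{soap} the eigenvectors are exact and are sorted by increasing eigenvalue, with ties broken arbitrarily. Reversing the column order of all bases only permutes the entries of $\V_k$. Neither this reversal nor the signs of the columns affects the iterates.

We write $\X_{k,i,j}$ for the $(i,j)$ entry of $\X_k$, and $\F_k$ for the sigma field of all randomness up to the end of iteration $k$. We set $\alpha=1-\theta$ and $\Delta=f(\X_1)-\inf f$. For a sequence $(a_i)$ we write $\EMA^\beta_k(a)=(1-\beta)\sum_{i=1}^k\beta^{k-i}a_i$. The Hessian is regarded as a symmetric operator for the Frobenius inner product.

The rate (\ref{rate}) concerns problems with $0<\Delta<\infty$ that satisfy the following assumptions.
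\begin{enumerate}
\item Lipschitz gradient: $\|\nabla f(\X)-\nabla f(\Y)\|_F\le L\|\X-\Y\|_F$.
\item No bias: the noise $\bxi_k=\G_k-\nabla f(\X_k)$ satisfies $\E[\bxi_k|\F_{k-1}]=\0$.
\item Bounded variance: $\E[\|\bxi_k\|_F^2|\F_{k-1}]\le\sigma_F^2$ and $\E[\|\bxi_k\|_{op}^2|\F_{k-1}]\le\sigma_{op}^2$.
\item Lipschitz Hessian: $\|\nabla^2f(\X)-\nabla^2f(\Y)\|_{op}\le\rho\|\X-\Y\|_F$.
\item Bounded, nondegenerate gradients: $\|\G_k\|_F\le\bar G$, and $\E[\ip{\A}{\bxi_k}^2|\F_{k-1}]\ge\nu^2\|\A\|_F^2$ for all $\A$, with $\nu>0$.
\end{enumerate}
The first three are those of \citet{li-lin}. The last two are of the kind used in saddle-escape analyses \citep{daneshmand,staib}. Some nondegeneracy is needed, since a noiseless run started at a saddle never moves. By the \emph{first-order tuning} we mean
\begin{equation}\label{tuning}
\alpha=1-\theta=\sqrt{\frac{L\Delta}{K\sigma_F^2}},\qquad \eta=\frac{\alpha\sqrt\varepsilon}{2L},\qquad \varepsilon>0\text{ independent of }K.
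\end{equation}
For large $K$, this is the choice of \citet{li-lin} when $\varepsilon=\sigma_{op}^2$, and that of \citet{sun} when $\varepsilon$ is proportional to $\sigma_F^2/(m+n)$.

\section{Second-Order Lower Bound for SOAP}

Fix $D\ge1$. In this section the hyperparameters satisfy
\begin{equation}\label{adm}
\theta,\beta\in\left[\tfrac34,1\right),\qquad \frac1D\le\frac{1-\beta}{\alpha}\le D,\qquad T\alpha\le D,\qquad \frac1D\le\varepsilon\le D.
\end{equation}
Every fixed choice with $\theta,\beta\in[3/4,1)$ and $\varepsilon>0$, such as $\theta=\beta=0.95$ and $T=10$, satisfies (\ref{adm}) for some $D$. The tuning (\ref{tuning}) with $\beta=\theta$ and fixed $T$ satisfies it with a single $D$ for all large $K$.

Let $\bS_1,\bS_2,\dots$ be independent and uniform on the eight $2\times2$ signed permutation matrices. For constants $0<\mu\le s\le1/(4D)$, we use the oracle
\begin{equation}\label{oracle}
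\G_k=\nabla f(\X_k)+\W\circ\bS_k,\qquad \W=\begin{pmatrix}s&1\\1&\sqrt{s^2+\mu\alpha}\end{pmatrix}.
\end{equation}
It returns the gradient of the sample loss $f(\X)+\ip{\W\circ\bS_k}{\X}$. The noise is symmetric, has uncorrelated entries, and does not depend on $\X_k$. We may take $\sigma_F^2=2$, $\sigma_{op}=1$, and $\nu^2=s^2/2$.

Informally, the example works as follows. Let the gradient have a single nonzero entry $g$, in position $(1,1)$. The noise alone makes $\bL_k$ diagonal, with an eigenvalue gap of order $\mu\alpha$. The gradient adds an off-diagonal entry of about $g\M_{k,2,1}$, so the basis turns by an angle of order $-g\M_{k,2,1}/(\mu\alpha)$. This turn leaks $\M_{k,2,1}$ into the $(1,1)$ entry of the update. Since $\M_{k,2,1}^2$ is of order $\alpha$, the leak is of order $-g/\mu$, and it outweighs $g$.

Theorem \ref{thm:escape} makes this precise, and Theorem \ref{thm:lower} deduces the lower bound in (\ref{rate}). They do not cover $1-\beta\ll1-\theta$, or $1-\beta\gg1-\theta$, or the single QR step with which \citet{soap} approximate the eigenvectors in practice. Our saddle is strict in the sense that $\lambda_{\min}<0$; its other three Hessian eigenvalues are zero. The constants have not been optimized.

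\begin{theorem}\label{thm:escape}
For every $D\ge1$ there are positive constants $s,\mu,c,C$, depending only on $D$, such that the following hold for the oracle (\ref{oracle}) whenever (\ref{adm}) is satisfied.
\begin{enumerate}
\item[(a)] Let $f(\X)=\mu^2\sqrt\alpha\,\X_{1,1}$. For every $\eta>0$ and $k\ge C/\alpha$, Algorithm \ref{soap} ascends in expectation:
\[
\E\left[f(\X_{k+1})-f(\X_k)\right]\ge c\eta\alpha.
\]
\item[(b)] Let $f(\X)=-\frac\gamma2\X_{1,1}^2$ with $\gamma>0$, start from $\X_1=\0$, and let $0<\eta\gamma\le c\alpha$. For every $K$, Algorithm \ref{soap} satisfies
\[
\Prob\left(\max_{k\le K}|\X_{k,1,1}|>\frac{2\mu^2\sqrt\alpha}{\gamma}\right)\le3K\exp\left(-\frac{c\alpha}{\eta\gamma}\right).
\]
\item[(c)] In the setting of (b), let $\beta=\theta$. The first time at which Adam reaches the larger distance $|\X_{k,1,1}|>s/\gamma$ has expectation at most $\frac{C}{\eta\gamma}\log\frac1{\eta\gamma}$.
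\end{enumerate}
\end{theorem}

The proof of (c) adapts the two-run coupling of \citet{jin}.

\begin{proof}
Let $g_k$ be the $(1,1)$ entry of $\nabla f(\X_k)$ and let $g_*=\mu^2\sqrt\alpha$. We take $s$ and $\mu$ from Lemma \ref{lem:drift} below. That lemma bounds $\U_{k,1,1}$ by random variables $\Lambda_k$ and $\Psi_k^\pm$ that depend on the noise alone, after a burn-in of $2k_0=\bO(1/\alpha)$ steps.

(a) Here $g_k=g_*$ for all $k$. Parts (i) and (ii) of Lemma \ref{lem:drift}, with $\gamma=0$, give $\E[\U_{k,1,1}]\le-c\sqrt\alpha$ for $k\ge2k_0$. The claim follows from $f(\X_{k+1})-f(\X_k)=-\eta g_*\U_{k,1,1}$.

(b) Here $g_k=-\gamma\X_{k,1,1}$, so $g_1=0$ and $g_{k+1}=g_k+\eta\gamma\U_{k,1,1}$. With $C_2$ from Lemma \ref{lem:drift}, let
\[
N=\left\lfloor\frac{\mu^3}{4C_2\sqrt D\,\eta\gamma}\right\rfloor.
\]
If $\eta\gamma/\alpha$ is small enough, then $\eta\gamma\le\mu^3\alpha$ and $N\ge2k_0$. By Lemma \ref{lem:drift}(iii), outside an event of probability at most $3Ke^{-c\alpha N}$, every interval $I$ of $N$ consecutive indices with $\min I\le K$ satisfies
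\begin{equation}\label{good}
\sum_{i\in I}\Lambda_i\le C_2N,\qquad\text{and}\qquad \sum_{i\in I}\Psi_i^{\pm}<0\quad\text{if }\min I\ge2k_0.
\end{equation}
Assume (\ref{good}), and suppose that $k\le K$ is the first index with $|g_k|>(1+\mu/2)g_*$. Let $\varsigma$ be the sign of $g_k$. Lemma \ref{lem:drift}(i) applies at every index below $k$. Hence
\[
|g_j-g_i|\le\eta\gamma\sqrt{D\alpha}\,C_2N\le\mu g_*/4\qquad\text{whenever }i\le j\le\min\{k,i+N\}.
\]
Since $g_1=0$, this forces $k>2N$. It also gives $g_*\le\varsigma g_i\le(1+\mu)g_*$ on $I=\{k-N,\dots,k-1\}$, and $\min I\ge2k_0$. Therefore
\[
\varsigma g_k-\varsigma g_{k-N}=\eta\gamma\sum_{i\in I}\varsigma\U_{i,1,1}\le\eta\gamma\sqrt\alpha\sum_{i\in I}\Psi_i^\varsigma<0,
\]
which contradicts the minimality of $k$. So $|g_k|\le2g_*$ for all $k\le K$, and (b) follows.

(c) Write $G_k,M_k,V_k$ for the $(1,1)$ entries. For Adam they evolve independently of the other entries:
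\[
G_k=g_k+s\bS_{k,1,1},\quad M_k=\EMA_k^\theta(G),\quad V_k=\EMA_k^\theta(G^2),\quad g_{k+1}=g_k+\frac{\eta\gamma M_k}{\sqrt{V_k+\varepsilon}}.
\]
Condition on a history with $|g_i|\le s$ for all $i\le j$. Consider two continuations whose noise differs only in $\bS_{j,1,1}$, which is $-1$ in the first and $+1$ in the second. Mark the second by primes and put $\delta_k=g_k'-g_k$.

While both runs satisfy $|g|\le s$, their values of $|G|$ and $|M|$ are at most $2s$. If $\delta_i\ge0$ for all $i\le k$, then $G_i'\ge G_i$ for these $i$, and so $|V_k'-V_k|\le4s(M_k'-M_k)$. Using $s\le1/(4D)$, we obtain for $k\ge j$
\[
\delta_{k+1}-\delta_k\ge\eta\gamma(M_k'-M_k)\left(\frac1{\sqrt{1+\varepsilon}}-\frac{4s^2}{\varepsilon^{3/2}}\right)\ge\frac{\eta\gamma}{2\sqrt{1+D}}\left(2s\alpha\theta^{k-j}+\EMA^\theta_k(\delta)\right).
\]
By induction, $\delta_k$ is nondecreasing and $\delta_{j+1}\ge c\eta\gamma\alpha$. Monotonicity gives $\EMA_k^\theta(\delta)\ge\delta_{k-\lceil1/\alpha\rceil}/2$. As $\alpha\ge\eta\gamma$, the difference doubles within every $\bO(1/(\eta\gamma))$ steps. It cannot exceed $2s$ while both runs satisfy $|g|\le s$. So one of them exits within $N_1=\bO\left(\frac1{\eta\gamma}\log\frac1{\eta\gamma}\right)$ steps.

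The event $\bS_{j,1,1}\ne0$ has probability $1/2$, and the sign flip preserves the law of the noise. Thus Adam exits within $N_1$ further steps with conditional probability at least $1/4$, from any history that has not yet exited. The expected exit time is at most $1+4N_1$.
\end{proof}

\begin{theorem}\label{thm:lower}
For every $D\ge1$ there are positive constants $c_1,\nu,K_0$ with the following property. For each $K\ge K_0$ there is a problem on $\mathbb R^{2\times2}$ that satisfies Assumptions 1--5 with this $\nu$ and with $L=\rho=\Delta=\sigma_{op}=1$, $\sigma_F^2=2$, $\bar G=3$, on which Algorithm \ref{soap}, for any hyperparameters satisfying (\ref{tuning}) and (\ref{adm}), obeys
\[
\Prob\left(\lambda_-(\X_k)=\frac{c_1}{\log K}\ \text{ for all }k\le K\right)\ge1-\frac1K.
\]
\end{theorem}

\begin{proof}
Fix a smooth, compactly supported $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and whose first three derivatives are bounded by $1/2$. Put
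\[
\gamma=\frac{c_1}{\log K},\qquad \phi(x)=\left(1-\frac\gamma2x^2\right)\chi(x),\qquad f(\X)=\phi(\X_{1,1}),\qquad \X_1=\0,
\]
and use the oracle (\ref{oracle}) with $\alpha=(2K)^{-1/2}$. For large $K$ we have $0\le\phi\le1$, and the first three derivatives of $\phi$ are bounded by $1$. So the assumptions hold with the stated constants.

By (\ref{tuning}) and (\ref{adm}), $\alpha/(\eta\gamma)\ge2\log K/(c_1\sqrt D)$. Choose $c_1$ so that $c\alpha/(\eta\gamma)\ge3\log K$ in Theorem \ref{thm:escape}(b). For large $K$ we also have $\eta\gamma\le c\alpha$ and $2\mu^2\sqrt\alpha/\gamma<1$. Then, with probability at least $1-3/K^2$, the run on $-\frac\gamma2\X_{1,1}^2$ keeps $|\X_{k,1,1}|<1$ for all $k\le K$. On this event it coincides with the run on $f$, and $\lambda_-(\X_k)=\gamma$ throughout.
\end{proof}

On the same problem, Theorem \ref{thm:escape}(c) shows that Adam with $\beta=\theta$ leaves the region $|\X_{1,1}|\le1$ after $\bO(\sqrt K\log^2K)$ steps in expectation.

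We now prove the supporting lemmas. From here to the end of the section, $c$, $C$ and the constants in $\bO(\cdot)$ depend only on $D$. In Lemmas \ref{lem:expansion} and \ref{lem:moments} they are uniform in $s$ and $\mu$.

Let $d_k=\bS_{k,1,1}^2$, which indicates that $\bS_k$ is diagonal. Let $k'=T\lfloor(k-1)/T\rfloor$ be the last refresh time before step $k$, and let $k_0=T+\lceil2D\alpha^{-1}\log(1/\mu)\rceil$. Then $\beta^{k'}\le\mu^2$ for $k\ge k_0$. The following quantities depend only on the noise:
\begin{gather*}
\Y_k=\frac{\EMA_k^\theta(\bS)}{\sqrt\alpha},\qquad \Z_k=\frac{\EMA_k^\beta(\bS)}{\sqrt\alpha},\qquad \tau_k=\beta^k+\EMA_k^\beta(d)\in(0,1],\qquad h_k=\frac1{\tau_{k'}+\mu}\in\left[\frac12,\frac1\mu\right],\\
\Lambda_k=1+\max_{0\le j\le k}\frac{\|\Y_j\|_F+\|\Z_j\|_F}{(1+\alpha(k-j))^2},\qquad H_k=h_k^2+\alpha\sum_{j=1}^k\beta^{(k-j)/2}h_j^2,\\
a_k=\frac1{\sqrt{\varepsilon+s^2\tau_k}},\qquad b_k=\frac1{\sqrt{\varepsilon+1-\tau_k}},\qquad \Gamma_k=(a_k-b_k)h_k\left(\Z_{k',2,1}\Y_{k,2,1}+\Z_{k',1,2}\Y_{k,1,2}\right).
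\end{gather*}
Since $1+x+y\le(1+x)(1+y)$ for $x,y\ge0$, and $\beta\le e^{-\alpha/D}$, we have
\begin{equation}\label{envelope}
\Lambda_j\le(1+\alpha(k-j))^2\Lambda_k\quad(j\le k),\qquad \sup_{i\ge0}\beta^{i/2}(1+\alpha i)^8\le C,\qquad \alpha\sum_{i\ge0}\beta^{i/2}\le C.
\end{equation}
In particular, $\Lambda_j\le C\Lambda_k$ for $k'\le j\le k$.

The first lemma expands the update along every sample path. It does not assume that the eigenvalues remain separated.

\begin{lemma}\label{lem:expansion}
Let $f(\X)=\phi(\X_{1,1})$, where $\phi'$ is $\gamma$-Lipschitz and $\eta\gamma\le\mu^3\alpha$. Run Algorithm \ref{soap} with the oracle (\ref{oracle}), and put $g_i=\phi'(\X_{i,1,1})$ and $g_*=\mu^2\sqrt\alpha$. If $|g_i|\le2g_*$ for all $i\le k$, then $\|\U_k\|_F\le\sqrt{D\alpha}\,\Lambda_k$. If moreover $k\ge2k_0$, then
\[
\frac{\U_{k,1,1}}{\sqrt\alpha}=sa_k\Y_{k,1,1}-\mu\frac{g_k}{g_*}\Gamma_k+\bO\left(\mu^2\Lambda_k^5H_k\right).
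\]
\end{lemma}

\begin{proof}
For $i\le k$ we have
\begin{equation}\label{momentum}
\left\|\M_i-\sqrt\alpha\,\W\circ\Y_i\right\|_F\le2\mu^2\sqrt\alpha,\qquad\text{and so}\qquad\|\M_i\|_F\le\sqrt\alpha\,\Lambda_i.
\end{equation}
As $\|\U_i\|_F\le\|\M_i\|_F/\sqrt\varepsilon$, the first claim follows. It also follows that $|g_{i+1}-g_i|\le C\mu^3\alpha^{3/2}\Lambda_i$.

\emph{The eigenbases.} Fix $j\in[k_0,k]$. Summation by parts gives
\[
\EMA_{j'}^\beta(g\bS)=\sqrt\alpha\left(g_j\Z_{j'}-(g_j-g_{j'})\Z_{j'}-\sum_{i=1}^{j'-1}\beta^{j'-i}(g_{i+1}-g_i)\Z_i\right).
\]
By (\ref{envelope}) and $j-j'\le D/\alpha$, the last two terms in the bracket are $\bO(\mu^3\sqrt\alpha\Lambda_j^2)$. Thus
\begin{equation}\label{abel}
\frac{\EMA_{j'}^\beta(g\bS)}{\mu\alpha}=\mu\frac{g_j}{g_*}\Z_{j'}+\bO\left(\mu^2\Lambda_j^2\right).
\end{equation}
Each $\bS_i$ is diagonal or antidiagonal, so direct multiplication gives
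\begin{gather*}
(\G_i\G_i^\top)_{1,2}=g_i\bS_{i,2,1},\qquad (\G_i^\top\G_i)_{1,2}=g_i\bS_{i,1,2},\\
(\G_i\G_i^\top)_{2,2}-(\G_i\G_i^\top)_{1,1}=(\G_i^\top\G_i)_{2,2}-(\G_i^\top\G_i)_{1,1}=\mu\alpha d_i-2sg_i\bS_{i,1,1}-g_i^2.
\end{gather*}
Let $\kappa_j=\mu h_j\Lambda_j^2$, and note that $\kappa_j\ge\mu/2$. Averaging these identities and using (\ref{abel}) and $\beta^{j'}\le\mu^2$, we get
\[
p:=\frac{h_j\bL_{j',1,2}}{\mu\alpha}=\mu h_j\frac{g_j}{g_*}\Z_{j',2,1}+\bO(\kappa_j^2),\qquad q:=\frac{h_j(\bL_{j',2,2}-\bL_{j',1,1})}{\mu\alpha}=1+\bO(\kappa_j).
\]
The leading term of $p$ is $\bO(\kappa_j)$. After changing the signs of columns, we may write
\[
\bP_{j-1}=e^{\varphi_j\J},\qquad \bQ_{j-1}=e^{\psi_j\J},\qquad \J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad |\varphi_j|,|\psi_j|\le\frac\pi2.
\]
If $\kappa_j$ is below a small constant, then $q\ge1/2$, and the eigenvector of the smaller eigenvalue has angle $\varphi_j=-\frac12\arctan(2p/q)$. The same reasoning applies to $\bR_{j'}$. Hence
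\begin{equation}\label{angles}
\varphi_j=-\mu h_j\frac{g_j}{g_*}\Z_{j',2,1}+\bO(\kappa_j^2),\qquad \psi_j=-\mu h_j\frac{g_j}{g_*}\Z_{j',1,2}+\bO(\kappa_j^2),\qquad |\varphi_j|+|\psi_j|\le C\kappa_j.
\end{equation}
If $\kappa_j$ is above that constant, (\ref{angles}) still holds, because the angles are bounded and the leading terms are $\bO(\kappa_j)$. This case includes ties and exchanges of the eigenvalues.

\emph{The second moment.} With $\bE_j=\W\circ\bS_j$, we have
\[
\bP_{j-1}^\top\G_j\bQ_{j-1}=\bE_j+\varphi_j\J^\top\bE_j+\psi_j\bE_j\J+\bO\left(\varphi_j^2+\psi_j^2+|g_j|\right).
\]
The matrices $\J^\top\bE_j$ and $\bE_j\J$ vanish on the support of $\bE_j$. So the entrywise square has no term linear in the angles, and it equals $\bE_j^2+\bO(\kappa_j^2)$. The indices $j<k_0$ contribute bounded terms to $\V_k$, with total weight at most $\beta^{k-k_0}\le\mu^2$. By (\ref{envelope}), $\EMA^\beta_k(\kappa^2)\le C\mu^2\Lambda_k^4H_k$. Also $\EMA_k^\beta(d)=\tau_k-\beta^k$ and $\EMA_k^\beta(1-d)=1-\tau_k$. Therefore the entries of $\A=1/\sqrt{\V_k+\varepsilon}$ satisfy
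\begin{equation}\label{scales}
|\A_{1,1}-a_k|+|\A_{1,2}-b_k|+|\A_{2,1}-b_k|\le C\mu^2\Lambda_k^4H_k.
\end{equation}

\emph{The update.} Hold $\A$ fixed and expand $\U_k=\bP_{k-1}\left(\A\circ(\bP_{k-1}^\top\M_k\bQ_{k-1})\right)\bQ_{k-1}^\top$ in the two angles:
\[
\U_{k,1,1}=\A_{1,1}\M_{k,1,1}+\varphi_k(\A_{1,1}-\A_{2,1})\M_{k,2,1}+\psi_k(\A_{1,1}-\A_{1,2})\M_{k,1,2}+\bO\left(\kappa_k^2\|\M_k\|_F\right).
\]
Substituting (\ref{scales}), (\ref{momentum}) and (\ref{angles}), and using $\mu^2/4\le\kappa_k^2\le\mu^2\Lambda_k^4H_k$, proves the lemma.
\end{proof}

The second lemma shows that the term $\Gamma_k$ has positive mean and that the error has bounded mean.

\begin{lemma}\label{lem:moments}
For all $k$ we have $\E[\Lambda_k]\le C$, $\E[\Lambda_k^5H_k]\le C$, and $\E[a_k\Y_{k,1,1}]=0$. For $k\ge2k_0$ we have $\E[\Gamma_k]\ge c-Cs^2$.
\end{lemma}

\begin{proof}
We first bound $\E[\tau_k^{-2}]$. Extend $(d_i)$ to independent fair bits indexed by all integers. Let $l\ge1$ be the largest integer with $r:=\beta^l\ge3/4$. Then $r^2\le\beta^{l+1}<3/4$, and
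\[
\tau_k\ge(1-\beta)\sum_{i\ge0}\beta^id_{k-i}=\sum_{v=0}^{l-1}\frac{(1-\beta)\beta^v}{1-r}\,\zeta_v,\qquad \zeta_v=(1-r)\sum_{u\ge0}r^ud_{k-ul-v}.
\]
This is a convex combination of identically distributed variables. Using convexity of $x^{-2}$ and keeping only the first nonzero term of $\zeta_0$, we get
\[
\E[\tau_k^{-2}]\le\E[\zeta_0^{-2}]\le(1-r)^{-2}\sum_{u\ge0}2^{-u-1}r^{-2u}\le C,
\]
because $2r^2\ge9/8$. Hence $\E[h_k^2]\le C$ and $\E[H_k]\le C$.

Now condition on $d=(d_i)$, which determines $a_k,b_k,h_k,H_k$. The nonzero entries of the $\bS_i$ become independent fair signs. This gives $\E[a_k\Y_{k,1,1}]=0$. The squared coefficients of these signs in any entry of $\Y_j$ or $\Z_j$ sum to at most $D$. So the conditional fifth moments of $\|\Y_j\|_F$ and $\|\Z_j\|_F$ are bounded, by Khintchine's inequality. The sequences $\theta^{-j}\Y_j$ and $\beta^{-j}\Z_j$ are martingales, and $\theta^{-j}$ and $\beta^{-j}$ vary by a bounded factor over $\lceil1/\alpha\rceil$ consecutive indices. Doob's inequality therefore bounds the fifth moment of the maximum over any such block. Summing over blocks gives
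\[
\E[\Lambda_k^5\,|\,d]\le C\sum_{u\ge0}(1+u)^{-10}\le C,
\]
and the first two bounds follow.

Finally,
\[
\E[\Gamma_k\,|\,d]=2(a_k-b_k)h_k\sum_{i=1}^{k'}w_i(1-d_i),\qquad w_i=(1-\beta)\beta^{k'-i}\theta^{k-i}.
\]
For $k\ge2k_0$, condition (\ref{adm}) yields
\[
1\ge\sum_iw_i=\theta^{k-k'}\,\frac{1-\beta}{1-\theta\beta}\left(1-(\theta\beta)^{k'}\right)\ge4^{-D}\cdot\frac1{1+D}\cdot\frac12.
\]
Comparing $a_k$ and $b_k$ with $\varepsilon^{-1/2}$ gives $a_k-b_k\ge c(1-\tau_k)-Cs^2$. Moreover $h_k\ge1/2$, and $\E[(1-\tau_k)(1-d_i)]\ge(1-\beta^k)/4\ge1/8$. Together these give $\E[\Gamma_k]\ge c-Cs^2\E[h_k]\ge c-Cs^2$.
\end{proof}

The last lemma of this section turns the mean into a bound on time averages. It uses the inequality of \citet{mcdiarmid}: if changing the $i$-th of finitely many independent arguments changes $F$ by at most $c_i$, then $\Prob(F\ge\E F+t)\le\exp(-2t^2/\sum_ic_i^2)$ for $t>0$.

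\begin{lemma}\label{lem:drift}
There are constants $s,\mu,C_2$, depending only on $D$, and functions $\Psi_k^+,\Psi_k^-$ of $\bS_1,\dots,\bS_k$ such that the following hold for each sign $\varsigma$.
\begin{enumerate}
\item[(i)] In the setting of Lemma \ref{lem:expansion}, let $|g_i|\le2g_*$ for all $i\le k$. Then $|\U_{k,1,1}|\le\sqrt{D\alpha}\,\Lambda_k$. If also $k\ge2k_0$ and $g_*\le\varsigma g_k\le(1+\mu)g_*$, then $\varsigma\U_{k,1,1}\le\sqrt\alpha\,\Psi_k^\varsigma$.
\item[(ii)] $\E[\Psi_k^\varsigma]\le-c$ for $k\ge2k_0$.
\item[(iii)] Let $I$ be an interval of $N$ consecutive indices. Then $\Prob(\sum_{k\in I}\Lambda_k>C_2N)\le e^{-c\alpha N}$. If $\min I\ge2k_0$, then also $\Prob(\sum_{k\in I}\Psi_k^\varsigma\ge0)\le e^{-c\alpha N}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define
\[
\Psi_k^\varsigma=\min\left\{\varsigma sa_k\Y_{k,1,1}-\mu\Gamma_k+C_1\mu^2\Lambda_k^5H_k,\ \sqrt D\,\Lambda_k\right\}.
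\]
Since $|\Gamma_k|\le Ch_k\Lambda_k^2\le C\Lambda_k^5H_k$, Lemma \ref{lem:expansion} gives (i) for some $C_1$ that does not depend on $s$ or $\mu$. By Lemma \ref{lem:moments}, $\E[\Psi_k^\varsigma]\le-\mu(c-Cs^2)+C\mu^2$ for $k\ge2k_0$. We fix $s$ small enough, and then $\mu\le s$ small enough, to obtain (ii). From now on the constants may depend on these choices.

The tuple $(\Y_k,\Z_{k'},\tau_k,h_k,H_k,\Lambda_k)$ lies in the convex set
\[
\|\Y\|_F,\|\Z\|_F\le C\Lambda,\qquad 0\le\tau\le1,\qquad \tfrac12\le h\le\mu^{-1},\qquad \tfrac14\le H\le C\mu^{-2},\qquad \Lambda\ge1.
\]
On this set, the minimum defining $\Psi_k^\varsigma$ equals $\sqrt D\Lambda$ once $\Lambda$ exceeds a constant. The rest of the set is compact. So $\Psi_k^\varsigma$ is a $C$-Lipschitz function of the tuple.

Changing $\bS_i$ changes each of $\Y_j,\Z_j,\tau_j,h_j$ by at most $C\sqrt\alpha\,e^{-\alpha(j-i)/D}$ for $j\ge i$, and has no effect for $j<i$. By the definitions of $H_k$ and $\Lambda_k$, it changes every component of the tuple by at most $C\sqrt\alpha(1+\alpha(k-i))^{-2}$ for $k\ge i$. For either sum in (iii) we may therefore take
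\[
c_i=\sum_{k\in I,\,k\ge i}\frac{C\sqrt\alpha}{(1+\alpha(k-i))^2}.
\]
Then $\max_ic_i\le C/\sqrt\alpha$ and $\sum_ic_i\le CN/\sqrt\alpha$, so $\sum_ic_i^2\le CN/\alpha$. McDiarmid's inequality, together with (ii) and $\E[\Lambda_k]\le C$, proves (iii).
\end{proof}

\section{Second-Order Convergence Rate of Generalized SOAP}

We now show that no choice of projections is slower than the order in Theorem \ref{thm:lower}. The proof uses only two-sided spectral bounds on the preconditioner. It therefore also covers projections that depend on the current gradient, as allowed by \citet{sun}. Its constant grows exponentially with $mn$, so the result is sharp in $K$ only, and the dependence on the dimension remains open.

\begin{theorem}\label{thm:upper}
Suppose that Assumptions 1--5 hold and $0<\Delta<\infty$. Use the tuning (\ref{tuning}) with any $0\le\beta<1$. There is a constant $C$, depending only on $m,n,L,\rho,\Delta,\sigma_F,\bar G,\nu,\varepsilon$, such that for all $K\ge C$, Algorithm \ref{gsoap} satisfies
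\[
\frac1K\sum_{k=1}^K\E\left[\lambda_-(\X_k)\right]\le\frac C{\log K}.
\]
\end{theorem}

In this section, constants depend on the quantities listed in the theorem, and $K$ is large, so that $\alpha$ is small. We treat matrices as vectors in $\mathbb R^{mn}$ with Euclidean norm $\|\cdot\|$. The entries of $\V_i$ lie in $[0,\bar G^2]$, so (\ref{step}) and (\ref{tuning}) give
\begin{equation}\label{precond}
\X_{i+1}=\X_i-\frac\alpha L\bu_i,\qquad \bu_i=\cA_i\M_i,\qquad b\I\preceq\cA_i\preceq\frac12\I,\qquad b=\frac12\sqrt{\frac{\varepsilon}{\bar G^2+\varepsilon}},
\end{equation}
with symmetric operators $\cA_i$.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Define
\begin{equation}\label{bad}
\ell=\log\frac1\alpha,\quad N=\left\lceil\frac{\ell^2}\alpha\right\rceil,\quad r_k^2=\alpha+\|\nabla f(\X_k)\|^2+\|\M_{k-1}\|^2,\quad \cB_k=\left\{\lambda_-(\X_k)\ge\frac{C_3Lr_k^2}{\alpha\ell}\right\},
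\end{equation}
with $C_3$ from Lemma \ref{lem:escape} below. Let $k\le K-N$. That lemma shows that on $\cB_k$, with conditional probability at least $\alpha^{1/8}/4$, the iterate moves a distance $\alpha^{1/4}$ within $N$ steps. By (\ref{precond}), such a move requires $\sum_{i=k}^{k+N-1}\|\M_i\|\ge2L\alpha^{-3/4}$. Hence
\[
\frac L2\alpha^{-5/8}\,\Prob(\cB_k)\le\sum_{i=k}^{k+N-1}\E\|\M_i\|.
\]
Lemma \ref{lem:first} and the Cauchy--Schwarz inequality give $\sum_{i\le K}\E\|\M_i\|\le CK\sqrt\alpha$. Summing over $k$, we obtain
\[
\frac1K\sum_{k=1}^K\Prob(\cB_k)\le CN\alpha^{9/8}+\frac NK\le C\ell^2\alpha^{1/8}.
\]
We always have $\lambda_-(\X_k)\le C_3Lr_k^2/(\alpha\ell)+L\mathbf 1_{\cB_k}$, and Lemma \ref{lem:first} gives $\sum_{k\le K}\E[r_k^2]\le CK\alpha$. Therefore
\[
\frac1K\sum_{k=1}^K\E\left[\lambda_-(\X_k)\right]\le\frac C\ell+C\ell^2\alpha^{1/8}\le\frac C{\log K},
\]
since $\alpha=\Theta(K^{-1/2})$.
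\end{proof}

Both lemmas use two elementary inequalities. First, whenever $\M_i=\z+\e+\n$,
\begin{equation}\label{polar}
\ip{\z}{\bu_i}\ge\frac b2\|\z\|^2+\|\bu_i\|^2-\frac13\|\e\|^2-\|\n\|^2.
\end{equation}
To see this, write $2\ip{\z}{\cA_i\M_i}=\ip{\z}{\cA_i\z}+\ip{\M_i}{\cA_i\M_i}-\ip{\e+\n}{\cA_i(\e+\n)}$. Then use (\ref{precond}), its consequence $\ip{\M_i}{\cA_i\M_i}\ge2\|\bu_i\|^2$, and $\|\e+\n\|^2\le\frac43\|\e\|^2+4\|\n\|^2$. Second, by convexity of $\|\cdot\|^2$,
\begin{equation}\label{lag}
\e_{i+1}=\theta\left(\e_i-(\z_{i+1}-\z_i)\right)\quad\Longrightarrow\quad\|\e_{i+1}\|^2-\|\e_i\|^2\le\frac{\|\z_{i+1}-\z_i\|^2}\alpha-\alpha\|\e_i\|^2.
\end{equation}

The next lemma is the first-order estimate of \citet{li-lin}, which builds on \citet{adamw}, specialized to bounded gradients. We give its short proof in the present notation.

\begin{lemma}\label{lem:first}
Under the conditions of Theorem \ref{thm:upper}, $\sum_{k=1}^K\E\left[\|\nabla f(\X_k)\|^2+\|\M_k\|^2\right]\le CK\alpha$.
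\end{lemma}

\begin{proof}
Take $\z_i=\nabla f(\X_i)$, $\e_i=\EMA_i^\theta(\z)-\z_i$, and $\n_i=\EMA_i^\theta(\bxi)$. Then $\|\z_{i+1}-\z_i\|\le\alpha\|\bu_i\|$ and $\E\|\n_i\|^2\le\alpha\sigma_F^2$. Smoothness gives
\[
L\left(f(\X_{i+1})-f(\X_i)\right)\le-\alpha\ip{\z_i}{\bu_i}+\frac{\alpha^2}2\|\bu_i\|^2.
\]
By (\ref{polar}) and (\ref{lag}), the nonnegative quantity $F_i=L(f(\X_i)-\inf f)+\frac25\|\e_i\|^2$ satisfies
\[
F_{i+1}-F_i\le\alpha\left(\|\n_i\|^2-\frac b2\|\z_i\|^2\right).
\]
Since $\|\e_1\|^2\le\|\z_1\|^2\le2L\Delta$, we have $F_1\le2L\Delta=2K\alpha^2\sigma_F^2$. Summing gives $\sum_i\E\|\z_i\|^2\le6K\alpha\sigma_F^2/b$. Finally, $\sum_i\|\M_i\|^2\le2\sum_i\|\z_i\|^2+2\sum_i\|\n_i\|^2$.
\end{proof}

The last lemma combines two classical devices: a change of measure, as in lower bounds for large deviations \citep{fw}, and an indefinite Lyapunov function, as in Chetaev's instability theorem \citep{khalil}. We bias the noise so that the saddle appears displaced, and then construct one quadratic function that grows under every preconditioner allowed by (\ref{precond}).

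\begin{lemma}\label{lem:escape}
Under the conditions of Theorem \ref{thm:upper}, there is a constant $C_3\ge1$ such that, in the notation (\ref{bad}), for all large $K$ and all $k\le K-N$,
\[
\Prob\left(\max_{k\le i\le k+N}\|\X_i-\X_k\|>\alpha^{1/4}\ \Big|\ \F_{k-1}\right)\ge\frac{\alpha^{1/8}}4\qquad\text{on }\cB_k.
\]
\end{lemma}

\begin{proof}
The event $\cB_k$ belongs to $\F_{k-1}$. We condition on $\F_{k-1}$ throughout and write $r=r_k$. Let $\cH=\nabla^2f(\X_k)/L$ and $\gamma=\lambda_-(\X_k)/L$, and let $\bv$ be a unit vector with $\cH\bv=-\gamma\bv$. On $\cB_k$ we have
\[
\|\cH\|_{op}\le1,\qquad \frac{C_3}\ell\le\gamma\le1,\qquad \alpha\le r^2\le\frac{\alpha\gamma\ell}{C_3}.
\]
We will choose a constant $B\ge1$ first, then $C_3$, and finally take $\alpha$ small.

\emph{Change of measure.} Put $t_i=r\max\{B-\alpha\gamma(i-k),0\}$. Let $\bm\Sigma_i\succeq\nu^2\I$ be the covariance of $\bxi_i$ given $\F_{i-1}$. Define $\widetilde\Prob$ by the density
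\[
\prod_{i=k}^{k+N-1}\left(1+t_i\ip{\bm\Sigma_i^{-1}\bv}{\bxi_i}\right).
\]
The factors are positive for small $\alpha$, because $t_i\le B\sqrt{\alpha\ell}$ and $\|\bxi_i\|\le2\bar G$. Each has conditional mean $1$ and conditional second moment at most $1+t_i^2/\nu^2$. Under $\widetilde\Prob$, the conditional mean of $\bxi_i$ is $t_i\bv$ for $k\le i<k+N$. We have
\[
\sum_it_i^2\le\frac{2B^3r^2}{\alpha\gamma}\le\frac{2B^3\ell}{C_3}.
\]
If $C_3\ge16B^3/\nu^2$, the density thus has second moment at most $\alpha^{-1/8}$. By Cauchy--Schwarz, $\Prob(\mathcal E)\ge\alpha^{1/8}\widetilde\Prob(\mathcal E)^2$ for every event $\mathcal E$. It remains to show that the iterates leave the ball of radius $\alpha^{1/4}$ around $\X_k$ by time $k+N$ with $\widetilde\Prob$-probability at least $1/2$.

\emph{Linearization.} For $i\ge k$ define
\[
\z_i=\nabla f(\X_k)+L\cH(\X_i-\X_k)+t_i\bv,\qquad \e_i=\theta^{i-k+1}\M_{k-1}+\alpha\sum_{j=k}^i\theta^{i-j}\z_j-\z_i,
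\]
\[
\n_i=\alpha\sum_{j=k}^i\theta^{i-j}(\G_j-\z_j),\qquad \widetilde\n_i=\alpha\sum_{j=k}^i\theta^{i-j}(\bxi_j-t_j\bv).
\]
Then $\M_i=\z_i+\e_i+\n_i$, and $\e_i$ obeys the recursion in (\ref{lag}). For $i<k+N$ we have $\widetilde\E\|\widetilde\n_i\|^2\le4\bar G^2\alpha$. While the iterates remain in the ball, Assumption 4 gives $\|\n_i-\widetilde\n_i\|\le\rho\sqrt\alpha/2$. Also
\[
\z_{i+1}=\z_i-\alpha\cH\w_i,\qquad \w_i=\bu_i+\frac{t_{i+1}-t_i}{\alpha\gamma}\bv,\qquad \|\w_i-\bu_i\|\le r.
\]

\emph{A growing quadratic function.} Let $\omega=b/60$. The $mn$ open intervals $(\omega^{j+1}\gamma,\omega^j\gamma)$, $0\le j<mn$, are disjoint and do not contain $\gamma$. So one of them, say $(\omega\bar\gamma,\bar\gamma)$, contains no absolute value of an eigenvalue of $\cH$. Note that $\omega^{mn}\gamma\le\bar\gamma\le\gamma$. Write $\z_i=\p_i+\q_i$, where $\p_i$ lies in the span of the eigenvectors with $|\lambda|\ge\bar\gamma$, and $\q_i$ in the span of those with $|\lambda|\le\omega\bar\gamma$. With $\cH^{-1}$ taken on the first subspace, define
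\[
\Phi_i=-\frac12\ip{\p_i}{\cH^{-1}\p_i}-\frac6{b\bar\gamma}\|\q_i\|^2-\frac25\|\e_i\|^2.
\]
The increment of the first term is at least $\alpha\ip{\p_i}{\w_i}-\frac{\alpha^2}2\|\w_i\|^2$. Apply (\ref{polar}) to $\M_i=\p_i+\e_i+(\q_i+\n_i)$, and use $r\|\p_i\|\le\frac b4\|\p_i\|^2+r^2/b$ and $\|\bu_i\|^2\ge\frac23\|\w_i\|^2-2r^2$. This gives
\[
\ip{\p_i}{\w_i}\ge\frac b4\|\p_i\|^2+\frac23\|\w_i\|^2-\frac13\|\e_i\|^2-2\|\q_i\|^2-2\|\n_i\|^2-\left(2+\frac1b\right)r^2.
\]
For the other two terms, $\|\q_{i+1}-\q_i\|\le\alpha\omega\bar\gamma\|\w_i\|$ and (\ref{lag}) give
\[
\frac6{b\bar\gamma}\left(\|\q_{i+1}\|^2-\|\q_i\|^2\right)\le\frac\alpha{10}\left(\|\q_i\|^2+2\|\w_i\|^2\right),\qquad \|\e_{i+1}\|^2-\|\e_i\|^2\le\alpha\left(\|\w_i\|^2-\|\e_i\|^2\right).
\]
In the resulting lower bound for $(\Phi_{i+1}-\Phi_i)/\alpha$, the coefficient of $\|\w_i\|^2$ is $\frac23-\frac\alpha2-\frac15-\frac25$, and that of $\|\e_i\|^2$ is $\frac25-\frac13$. Both are nonnegative for $\alpha\le2/15$. Hence
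\[
\frac{\Phi_{i+1}-\Phi_i}\alpha\ge\frac b4\|\p_i\|^2-3\|\q_i\|^2-2\|\n_i\|^2-\left(2+\frac1b\right)r^2.
\]
The first two terms on the right sum to at least $\frac{b\bar\gamma}2\Phi_i$. Put $\delta=\alpha b\bar\gamma/2$. If the iterates remain in the ball until time $k+N$, iterating gives
\begin{equation}\label{growth}
\Phi_{k+N}\ge(1+\delta)^N(\Phi_k-\Xi),\qquad \Xi=\alpha\sum_{j=0}^{N-1}\frac{4\|\widetilde\n_{k+j}\|^2+\rho^2\alpha+(2+1/b)r^2}{(1+\delta)^{j+1}}.
\end{equation}

\emph{Choice of the constants.} Since $\alpha\le r^2$, we have $\widetilde\E[\Xi]\le C\alpha r^2/\delta\le C_4r^2/\gamma$, where $C_4$ does not depend on $B$ or $C_3$. By Markov's inequality, $\Xi\le2C_4r^2/\gamma$ with $\widetilde\Prob$-probability at least $1/2$.

The component of $\z_k$ along $\bv$ is at least $(B-1)r$, and the rest of $\z_k$ has norm at most $r$. Also $\|\e_k\|\le(B+2)r$. Using $\gamma\le1$, we get
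\[
\Phi_k\ge\frac{r^2}\gamma\left(\frac{(B-1)^2}2-\frac{2(B+2)^2}5-\left(\frac12+\frac6b\right)\omega^{-mn}\right).
\]
Fix $B$ so that the bracket is at least $2C_4+1$. Next, $\delta N\ge b\omega^{mn}C_3\ell/2$, so we can fix $C_3\ge\max\{1,16B^3/\nu^2\}$ such that $(1+\delta)^N\ge e^{\delta N/2}\ge\alpha^{-2}$.

Suppose that $\Xi\le2C_4r^2/\gamma$ and that the iterates remain in the ball until time $k+N$. Then (\ref{growth}) gives $\Phi_{k+N}\ge1/(\alpha\gamma)$. On the other hand, $\|\z_{k+N}\|\le(B+1)r+L\alpha^{1/4}\le1$, so $\Phi_{k+N}\le1/(2\bar\gamma)\le\omega^{-mn}/\gamma$. This is a contradiction for small $\alpha$. The iterates therefore leave the ball with $\widetilde\Prob$-probability at least $1/2$.
\end{proof}

\end{document}
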